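# Exact velocity planning by lattice theory: feasibility under jerk bounds above a critical speed, and minimum time under time windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under velocity and acceleration bounds, the speed profiles of a vehicle on an assigned path form a lattice, and two sweeps along the path solve the planning problem. Jerk bounds and time windows destroy this structure and make the problem nonconvex. We show that two sweeps still suffice, if they act on a lower and an upper bound together.

For constant acceleration and jerk limits, and arbitrary position-dependent speed bounds above an explicit critical speed, we obtain a necessary and sufficient feasibility condition. We also obtain the exact interval of feasible speeds at each point. Below the critical speed these speeds need not form an interval. For speed bounds with $n$ constant pieces, the test takes $O(n^2)$ algebraic operations. It extends to motions that start or end at rest, provided that the speed limit and all nonzero prescribed speeds exceed a second explicit threshold.

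The same theorem gives the exact minimum time, under time windows, of a vehicle without jerk bounds that may stop and has position- and speed-dependent acceleration limits.

## 1. Introduction

In the path-velocity decomposition [2], a path is chosen first and its timing afterwards. Let $w(s)$ be the squared speed at arc length $s$. The basic constraints on the timing are

$$\mu^-(s)\le w(s)\le\mu^+(s),\qquad \alpha^-(s)\le w'(s)\le\alpha^+(s).\tag{1}$$

Consolini, Laurini, Locatelli and Minari [1] showed that the solutions of (1) form a lattice. They tighten $\mu^+$ by a forward and a backward operator, and take the minimum of the two results. The problem is feasible exactly when this function lies above $\mu^-$, and the function is then time-optimal.

Two common requirements fall outside this theory.

1. A *jerk bound* limits $\sqrt w\,w''/2$. It is nonconvex in $w$, and the maximum or minimum of two feasible profiles usually has a corner.
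2. A *time window*, imposed for instance by a signal or by another vehicle, limits $\int_0^s w^{-1/2}$ from both sides. The lower limit is nonconvex, and a faster profile can violate it.

For jerk bounds, the structure of optimal profiles is studied in [7]. Reference [3] applies bound tightening to a linear substitute for the jerk constraint. The discretized problem has been treated by sequential convex approximation [4], by convex relaxation [5, 6], and by dynamic programming with reachability analysis [8]. Exact solutions are known for the triple integrator with constant box constraints [9]. To our knowledge, there is no counterpart of the feasibility condition of [1] for jerk bounds with position-dependent lower and upper speed bounds.

For time windows, the closest work is that of Ó'Dúnlaing [10]. He treats a particle on a line between moving barriers, with a constant acceleration bound. Johnson and Hauser [11] allow more general moving obstacles, again with constant limits.

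**Statement of contribution.** Both requirements lead to a scalar second-order differential inclusion between two obstacles. Theorem 3.1 characterizes its feasibility and its feasible states, under a crossing condition on its extreme solutions. The inclusion may be nonlinear, and the obstacles need no regularity. The consequences are as follows.

- With constant acceleration and jerk limits, and a lower speed bound of at least a critical value $v_c$, a forward and a backward operator decide feasibility. They also give all feasible speeds and accelerations (Theorem 3.2). Each operator produces only two scalar functions, although the reachable sets are two-dimensional.
- The value $v_c$ is sharp for this description. Piecewise constant speed bounds give a finite exact algorithm. Rest states are covered when the other speeds in the data are high enough (Theorem 3.2).
- For a vehicle without jerk bounds or minimum speed, the forward operator gives the exact minimum time under time windows (Theorem 3.3).
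- Third-order bounds that depend on position, speed and acceleration are covered when the acceleration limits are constant and the transients are short (Proposition 3.4).

We do not compute the minimum-time profile under jerk bounds. There we obtain the least upper bound of all feasible profiles, which need not itself be feasible.

The forward and backward operators, and the use of the Knaster–Tarski theorem, come from [1]. The linear case $|y''|\le\text{const}$ is the setting of [10], to which we attribute the idea of testing a state by its two extreme continuations against tightened barriers. Supporting an extreme curve on the opposite bound resembles the line-fitting algorithm of [12]. Our crossing condition is a form of Beckenbach's generalized convexity [13].

*Notation:* $\wedge$ and $\vee$ denote pointwise minimum and maximum. We set $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$. A bound on the highest derivative of a function holds almost everywhere, the preceding derivative being Lipschitz.

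*Paper organization:* Section 2 states the problems and Section 3 the results. Section 4 gives two examples, and Section 5 contains the proofs.

## 2. Problem formulation

Let $\lambda(t)$ be the position of a vehicle that moves from $0$ to $s_f>0$. As in [1], a bound on normal acceleration is included in the speed limit $v^+$.

**Problem J (jerk bounds).** Find a motion, with assigned initial and final speed and acceleration, such that

$$v^-(\lambda)\le\dot\lambda\le v^+(\lambda),\qquad -a^-\le\ddot\lambda\le a^+,\qquad -j^-\le\dddot\lambda\le j^+ .$$

Here $a^\pm,j^\pm$ are positive constants and $v^\pm$ are arbitrary nonnegative functions.

**Problem T (time windows).** Minimize the arrival time $T\ge T_0$, with assigned initial and final speeds $v_0,v_f$, subject to

$$\lambda^-(t)\le\lambda(t)\le\lambda^+(t),\qquad 0\le\dot\lambda\le v^+(\lambda),\qquad \alpha^-(\lambda,\dot\lambda^2)\le2\ddot\lambda\le\alpha^+(\lambda,\dot\lambda^2)$$

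on $[0,T]$. The functions $\lambda^\pm$ are arbitrary and may be infinite. The function $v^+$ is bounded and has positive infimum. The functions $\alpha^-<0<\alpha^+$ are continuous, and Lipschitz in their second argument.

A window $[t_1,t_2]$ for passing a point $z<s_f$ is expressed by $\lambda(t_1)\le z\le\lambda(t_2)$ and $T_0\ge t_1$. General bounds $\lambda^\pm$ also describe a leading and a following vehicle.

Both problems will be written in the form

$$p^-(x,y)\le y'\le p^+(x,y),\qquad f^-(x,y,y')\le y''\le f^+(x,y,y'),\tag{2}$$

$$\mu^-(x)\le y(x)\le\mu^+(x),\qquad x\in I=[0,x_f].\tag{3}$$

The functions $p^-\le p^+$ and $f^\pm$ are defined for all real arguments, and are continuous and bounded. Moreover, $p^\pm$ are Lipschitz in $y$. The bounds $\mu^\pm$ are arbitrary, with $\mu^-=-\infty$ and $\mu^+=+\infty$ allowed.

A function is *admissible* if it satisfies (2). A *state* is a triple $\sigma=(x,b,q)$ with $p^-(x,b)\le q\le p^+(x,b)$. A function $y$ *passes through* $\sigma$ if $y(x)=b$ and $y'(x)=q$. Two admissible functions can be joined at a common state.

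We are given states $\sigma_0$ at $0$ and $\sigma_f$ at $x_f$ that satisfy (3). A *solution* is an admissible function through $\sigma_0$ and $\sigma_f$ that satisfies (3).

**Definition 2.1.** System (2) is *regular* if through every state $\sigma$ there are admissible functions $U_\sigma,L_\sigma:\mathbb R\to\mathbb R$, jointly continuous in $\sigma$ and in their argument, with the following properties.

*i.* If $\sigma$ has slope $p^+$, then $U_\sigma$ to the right of $\sigma$ and $L_\sigma$ to its left solve $y'=p^+$. If $\sigma$ has slope $p^-$, then $U_\sigma$ to the left and $L_\sigma$ to the right solve $y'=p^-$.

*ii.* (Crossing condition.) For every admissible $y$, the sets $\{y\ge U_\sigma\}$ and $\{y\le L_\sigma\}$ are intervals, possibly empty.

We call $U_\sigma$ and $L_\sigma$ the *upper* and *lower arcs* through $\sigma$. When $p^\pm$ are constant, we use the following arcs. The function $U_\sigma$ solves $y''=f^+$ in both directions, until its slope reaches $p^+$ on the right and $p^-$ on the left, and then continues as a straight line. The function $L_\sigma$ is built in the same way from $f^-$, with $p^+$ and $p^-$ exchanged.

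**Problem J in the form (2)–(3).** Define the *critical speed*

$$v_c=\frac{a^+a^-}{2j^+}.$$

If $v^-\ge v_c$, Problem J is equivalent to (2)–(3) with

$$x=s,\quad y=w,\quad \mu^\pm=(v^\pm)^2,\quad p^\pm=\pm2a^\pm,\quad f^\pm=\pm\frac{2j^\pm}{\sqrt{y\vee v_c^2}}.\tag{4}$$

The truncation at $v_c^2$ does not affect solutions. It only serves to define the arcs everywhere.

**Problem T in the form (2)–(3).** Consider the Lipschitz functions $w$ with $0\le w\le(v^+)^2$ and $\alpha^-(s,w)\le w'\le\alpha^+(s,w)$. They form a compact set closed under $\vee$, so there is a greatest one, $\bar w$. Constants satisfy the acceleration bounds, so $\bar w\ge\inf(v^+)^2>0$. When $\alpha^\pm$ depend only on $s$, $\bar w$ is the profile computed in [1].

Every motion satisfies $\dot\lambda^2\le\bar w(\lambda)$, so we assume this of the end states. Extend $\bar w$ and $\alpha^\pm$ by their values at the nearest point of their compact domains. The constraints of Problem T become (2)–(3) with

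$$x=t,\quad y=\lambda,\quad\mu^\pm=\lambda^\pm,\quad p^-=0,\quad p^+=\sqrt{\bar w(y)},\quad f^\pm=\tfrac12\alpha^\pm(y,y'^2).\tag{5}$$

## 3. Main Results

Assume that (2) is regular. A *tube* is a pair $(l,u)$ of functions $I\to[-\infty,+\infty]$. We do not require $l\le u$. Write $(l,u)\sqsubseteq(l_1,u_1)$ if $l_1\le l$ and $u\le u_1$. With this order, tubes form a complete lattice.

Define $\Gamma(l,u)=(\hat l,\hat u)$ by

$$
\begin{aligned}
\hat u(x)&=U_{\sigma_0}(x)\wedge\inf_{0<\xi\le x}\ \sup\big\{U_\sigma(x):\ \sigma=(\xi,\mu^+(\xi),q),\ \ U_\sigma\ge l\text{ on }[0,\xi)\big\},\\
\hat l(x)&=L_{\sigma_0}(x)\vee\sup_{0<\xi\le x}\ \inf\big\{L_\sigma(x):\ \sigma=(\xi,\mu^-(\xi),q),\ \ L_\sigma\le u\text{ on }[0,\xi)\big\}.
\end{aligned}\tag{6}
$$

Terms with an infinite bound are omitted. In words, an upper arc is launched from each point of $\mu^+$, with the largest slope for which its past clears $l$. Lower arcs are launched from $\mu^-$ in the dual way. The values at $x$ depend only on the restriction of $(l,u)$ to $[0,x)$.

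The map $\Gamma$ is order preserving. By the Knaster–Tarski theorem [14], it has a greatest fixed point $F=(F^-,F^+)$, and

$$\tau\sqsubseteq\Gamma(\tau)\ \Longrightarrow\ \tau\sqsubseteq F.\tag{7}$$

We call the map from $(\mu^-,\mu^+)$ to $F$ the *forward operator*. The *backward operator* gives $B=(B^-,B^+)$ in the same way, starting from $\sigma_f$ with the direction of $x$ reversed. Finally, set

$$M^+(x)=\sup\{L_\sigma(x):L_\sigma\le F^+\wedge B^+\text{ on }I\},$$

$$M^-(x)=\inf\{U_\sigma(x):U_\sigma\ge F^-\vee B^-\text{ on }I\}.$$

**Theorem 3.1.** *Let (2) be regular.*

*i. A solution exists if and only if*

$$F^-\vee B^-\le F^+\wedge B^+\quad\text{on } I.$$

*ii. Suppose that a solution exists, and let $0<x<x_f$. Some solution passes through $\sigma=(x,b,q)$ if and only if*

$$U_\sigma\ge F^-\vee B^-\quad\text{and}\quad L_\sigma\le F^+\wedge B^+\quad\text{on }I.$$

*iii. Under the same assumptions, the values of the solutions at $x$ form exactly the interval $[M^-(x),M^+(x)]$.*

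Thus $M^+$ is the least upper bound of the solutions. If it is itself a solution, it minimizes every order reversing objective.

**Theorem 3.2.** *Consider Problem J.*

*i. System (4) is regular. Hence Theorem 3.1 applies whenever $v^-\ge v_c$.*

*ii. For every constant $v^-\in(0,v_c)$, there is an instance whose feasible speeds at some point do not form an interval.*

*iii. If $v^-\ge v_c$ and $v^\pm$ are piecewise constant with $n$ pieces, feasibility can be decided with $O(n^2)$ arithmetic operations, comparisons and extractions of real roots of polynomials of bounded degree.*

*iv. Let $\kappa=(a^+\vee a^-)^2/(j^+\wedge j^-)$. Suppose that $v^+\ge2\kappa$, and that every value of $v^-$ is either $0$ or at least $2\kappa$. Suppose also that each end state either has zero speed and acceleration or has speed at least $2\kappa$. Then feasibility reduces explicitly to the case $v^-\ge v_c$, and the bound in iii holds for piecewise constant data.*

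The count in *iii* is for exact real operations, not for bits. For $a^\pm=1\,\mathrm{m/s^2}$ and $j^\pm=1\,\mathrm{m/s^3}$, the thresholds are $v_c=0.5\,\mathrm{m/s}$ and $2\kappa=2\,\mathrm{m/s}$.

**Theorem 3.3.** *Consider Problem T, with any horizon $x_f$. System (5) is regular. A time $T\in(0,x_f]$ with $T\ge T_0$ is a feasible arrival time if and only if, with $\sigma=(T,s_f,v_f)$,*

$$F^-\le F^+,\qquad U_\sigma\ge F^-,\qquad L_\sigma\le F^+\qquad\text{on }[0,T].$$

*If such times exist, there is a least one, and it is the optimal time.*

*If bounds are imposed at only $n$ times, then $F$ is obtained, up to the first infeasible time, by at most $2n$ monotone one-dimensional searches. In this case a feasible problem has an optimal motion made of at most $3(n+1)$ arcs.*

**Proposition 3.4.** *Let $p^\pm$ be constant, and let $f^-\le-c<0<c\le f^+$. Let $f^\pm$ be $K_0$-Lipschitz in $y$ and $K_1$-Lipschitz in $y'$. Set $h=(p^+-p^-)/c$. If*

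$$K_0h^2/8+K_1h/2<1,$$

*then (2) is regular.*

*Proofs of the results.* Part *ii* of Theorem 3.2 is proved in Example 2. All other statements are proved in Section 5.

## 4. Examples

**Example 1.** Consider Problem T with $|\ddot\lambda|\le1$, $v^+=5$, $v_0=4$, $s_f=18$, $v_f=2$, $T_0=8$, and

$$\lambda(4)\le9,\qquad\lambda(6)\ge14,\qquad\lambda(8)\le z.$$

On $[0,4]$ we have $F^-=4t-t^2/2$. The steepest upper arc through $(4,9)$ that clears $F^-$ touches it at $t=3$ and has slope $2$ at $t=4$. Hence $F^+=9+2(t-4)+(t-4)^2/2$ on $[4,6]$.

The lower arc launched from $(6,14)$ is supported by this new part of $F^+$, at $t=5$, and also has slope $2$. Hence $F^-(8)=16$, and the problem is infeasible for $z<16$.

For $z=16$, the vehicle must brake on $[0,3]$, accelerate on $[3,5]$ and brake on $[5,8]$. It then accelerates and arrives at the optimal time $T=10$.

**Example 2.** In Problem J, write $v=\dot\lambda$ and $a=\ddot\lambda$. The quantity

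$$H=v-\frac{a^2}{2j^+}\qquad\text{satisfies}\qquad \dot H=a\Big(1-\frac{\dddot\lambda}{j^+}\Big).\tag{8}$$

So $H$ does not decrease while $a\ge0$, and does not increase while $a\le0$.

Let $v^-=v_1\in(0,v_c)$. Put $v_2=2v_c-v_1$ and $v^+=V=v_2+(a^+\vee a^-)^2/(2j^+)$. Start with speed $V$ and acceleration $-a^-$, and end with speed $V$ and acceleration $a^+$.

Suppose that a motion has minimum speed $\nu\in[v_1,v_2]$. By (8), after the minimum it satisfies $a\le a^+\wedge\sqrt{2j^+(v-\nu)}$. Before the minimum it satisfies $-a\le a^-\wedge\sqrt{2j^+(v-\nu)}$. Integrating $v\,dv=a\,ds$ shows that its length is at least

$$D(\nu)=C+(a^++a^-)\Big(\frac{\nu}{2j^+}-\frac{\nu^2}{2a^+a^-}\Big),$$

where $C$ does not depend on $\nu$. Equality holds for exactly one motion, which attains both acceleration bounds.

The function $D$ is a concave parabola with vertex at $v_c$. Choose $s_f=D(v_1)=D(v_2)$. Then exactly one solution has minimum speed $v_1$. Other solutions exist, and all of them have speed at least $v_2$ everywhere. At the slowest point of the first solution, the feasible speeds do not form an interval. This proves part *ii* of Theorem 3.2.

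## 5. Proofs

Until the proof of Theorem 3.1 is complete, (2) is regular. Admissible functions can be continued by arcs, so we regard them as defined on $\mathbb R$. We omit cases that follow by the reflections $x\mapsto-x$ and $y\mapsto-y$.

**Proposition 5.1.** *Let $y$ be admissible.*

*i. Let $\sigma=(x,y(x),q)$. If $y'(x)\le q$, then $y\le U_\sigma$ to the right of $x$ and $y\ge L_\sigma$ to the left. If $y'(x)\ge q$, then $y\ge L_\sigma$ to the right and $y\le U_\sigma$ to the left.*

*ii. If $b\ge y(x)$, there is a slope $q$ with $U_{(x,b,q)}\ge y$ on $\mathbb R$. If $b\le y(x)$, there is a slope $q$ with $L_{(x,b,q)}\le y$ on $\mathbb R$.*

*Proof.* *i.* We prove the first inequality. If $q=p^+$, it follows from Definition 2.1.*i* and the comparison theorem for $y'\le p^+(x,y)$. Otherwise take a slope $q_1>q$, and let $U=U_{(x,y(x),q_1)}$. We have $y=U$ at $x$, and $y<U$ just to its right. By the crossing condition, $y<U$ everywhere to the right. Let $q_1\downarrow q$.

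*ii.* The case $b=y(x)$ follows from *i*. Let $b>y(x)$. Consider the set of slopes for which $U_{(x,b,q)}\ge y$ on the left of $x$, and the set of slopes for which this holds on the right. Both sets are closed. By first-order comparison, the first contains $p^-$ and the second contains $p^+$. By the crossing condition, they cover $[p^-,p^+]$. Hence they intersect. ∎

We will often use two consequences of *i*. First,

$$L_\sigma\le y\le U_\sigma\quad\text{for every admissible } y \text{ through }\sigma.\tag{9}$$

Second, as $q$ increases, both arcs through $(x,b,q)$ rise on the right of $x$ and fall on the left.

We first impose (3) only at finitely many points. Let $0=x_0<x_1<\dots<x_n$ and $x_{n+1}=+\infty$. Let $\mathcal Y_k$ be the set of admissible functions through $\sigma_0$ that satisfy (3) at $x_1,\dots,x_k$.

We say that *stage $k$ is complete* if, for every $i\le k$, we have functions $Y_i,Z_i\in\mathcal Y_i$ such that

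$$Z_i\le y\le Y_i\quad\text{on }[x_i,\infty)\quad\text{for all }y\in\mathcal Y_i.\tag{10}$$

By (9), stage $0$ is complete with $Y_0=U_{\sigma_0}$ and $Z_0=L_{\sigma_0}$. Property (10) replaces the greatest element of [1]: one function dominates all the others, but only beyond the constraints imposed so far.

Suppose that stage $k$ is complete. Set $l=Z_i$ and $u=Y_i$ on $[x_i,x_{i+1})$, for $i\le k$. Then

$$l\le y\le u\quad\text{on }[0,x_{i+1})\quad\text{for all }y\in\mathcal Y_i.\tag{11}$$

The jumps of $l$ are upward and those of $u$ are downward, so $l$ is upper and $u$ is lower semicontinuous. Both satisfy (3) at $x_1,\dots,x_k$.

Let $x\in(x_k,x_{k+1}]$. A state $\sigma=(x,b,q)$ is *safe* if $U_\sigma\ge l$ and $L_\sigma\le u$ on $[0,x)$. In the next two proofs, $l(x)$ and $u(x)$ stand for the left limits $Z_k(x)$ and $Y_k(x)$.

**Proposition 5.2.** *Let stage $k$ be complete, let $x\in(x_k,x_{k+1}]$, and let $Z_k(x)\le b\le Y_k(x)$. The slopes of the safe states at $(x,b)$ form a nonempty interval $[q^-,q^+]$, where*

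$$q^+=\max\{q:U_{(x,b,q)}\ge l\text{ on }[0,x)\},\qquad q^-=\min\{q:L_{(x,b,q)}\le u\text{ on }[0,x)\}.$$

*Proof.* Both sets are closed. They are nonempty by (11) and Proposition 5.1.*ii*, applied to $Z_k$ and $Y_k$. By monotonicity in $q$, they equal $[p^-,q^+]$ and $[q^-,p^+]$. It remains to prove that $q^-\le q^+$.

If $b$ equals $Z_k(x)$ or $Y_k(x)$, the state of that function at $x$ is safe, by (9) and (11). So let $Z_k(x)<b<Y_k(x)$, and suppose that $q^+<q^-$. Let $U,L$ be the arcs through $\sigma=(x,b,q^+)$.

There is $z\in[0,x)$ with $U(z)=l(z)$. Otherwise the lower semicontinuous function $U-l$ would have a positive minimum on $[0,x]$, and $q^+$ could be increased.

We have $Y_k\ge U$ at $z$ and at $x$. The crossing condition gives $L\le U\le Y_k\le u$ on $[z,x]$. Since $q^+<q^-$, there must be $z_0\in[0,z)$ with $L(z_0)>u(z_0)$.

Let $z\in[x_i,x_{i+1})$. Then

$$Z_i(z_0)\le u(z_0)<L(z_0),\qquad Z_i(x)\le Z_k(x)<L(x).$$

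By the crossing condition, $Z_i\le L$ on $[z_0,x]$. But $L(z)\le U(z)=Z_i(z)$, so $Z_i$ and $L$ have the same state at $z$. Following $Z_i$ up to $z$ and $L$ afterwards gives an admissible function through $\sigma$ that is strictly below $L$ at $z_0$. This contradicts (9). ∎

**Proposition 5.3.** *Let stage $k$ be complete, and let $x\in(x_k,x_{k+1}]$. Some function in $\mathcal Y_k$ passes through each safe state $\sigma=(x,b,q)$.*

*Proof.* We use induction on $k$. By continuity, $Z_k(x)\le b\le Y_k(x)$.

Suppose first that both inequalities are equalities. Since $Z_k\le Y_k$ near $x$, the two functions have the same slope there. Safety gives $Y_k'(x)\le q\le Z_k'(x)$, so $Y_k$ passes through $\sigma$.

By symmetry, we may now assume that $b>Z_k(x)$. For $t\in[0,x]$, let $\sigma(t)$ be the state of $L_\sigma$ at $t$. Define the admissible function

$$c_t=U_{\sigma(t)}\ \text{ on }[0,t],\qquad c_t=L_\sigma\ \text{ on }[t,x].$$

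The number $g(t)=\min_{[0,x]}(c_t-l)$ depends continuously on $t$. Safety gives $g(x)\ge0$, and also $g(0)\le u(0)-l(0)=0$. Choose $t$ with $g(t)=0$, and put $c=c_t$. Then $c\ge l$ on $[0,x]$, and $c(z)=l(z)$ for some $z<x$.

We claim that $c\le u$ on $[z,x]$. On $[t,x]$ this follows from safety. If $z<t$, let $Y$ be the function among $Y_0,\dots,Y_k$ that defines $u$ at $t$. Then $Y(t)\ge c(t)$ and $Y(z)\ge l(z)=c(z)$. The crossing condition and (11) give $c\le Y\le u$ on $[z,t]$, which proves the claim.

Thus $c$ satisfies (3) at all points $x_i\in[z,x)$. It remains to reach its state $\rho$ at $z$. There are three cases.

- If $z=0$, then $L_{\sigma_0}\le c\le U_{\sigma_0}$ just to the right of $0$. Hence $\rho=\sigma_0$.
- If $x_i<z<x_{i+1}$, then $c$ touches $Z_i$ from above at $z$. Hence $Z_i$ passes through $\rho$.
- Let $z=x_i$ with $1\le i\le k$. By (9), $U_\rho\ge c\ge l$ on $[0,z)$. Since $c\ge Z_i$ just to the right of $z$, we have $c'(z)\ge Z_i'(z)$. Proposition 5.1.*i* gives $L_\rho\le Z_i\le u$ on $[0,z)$. So $\rho$ is safe at stage $i-1$, and by induction a function in $\mathcal Y_{i-1}$ passes through it.

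In each case, continuing from $\rho$ with $c$ gives the required function. ∎

**Proposition 5.4.** *Let stage $k<n$ be complete, and put $x=x_{k+1}$. If*

$$Z_k(x)\vee\mu^-(x)>Y_k(x)\wedge\mu^+(x),$$

*then $\mathcal Y_{k+1}$ is empty. Otherwise stage $k+1$ is completed as follows.*

*If $Y_k(x)\le\mu^+(x)$, put $Y_{k+1}=Y_k$. If not, take $\sigma=(x,\mu^+(x),q^+)$, with $q^+$ as in Proposition 5.2. Reach $\sigma$ by Proposition 5.3, and continue with $U_\sigma$. This defines $Y_{k+1}$. Define $Z_{k+1}$ dually.*

*Proof.* The first statement follows from (10). In the other case, the construction gives elements of $\mathcal Y_{k+1}$. We need to check (10) only when a new arc has been launched.

Let $y\in\mathcal Y_{k+1}$. By Proposition 5.1.*ii*, there is $q$ with $U_{(x,\mu^+(x),q)}\ge y$. By (11), this arc lies above $l$ on $[0,x)$, so $q\le q^+$. Monotonicity in $q$ gives $y\le U_\sigma$ on $[x,\infty)$. ∎

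We now return to arbitrary bounds. Call $y$ *feasible up to $x$* if it is admissible, passes through $\sigma_0$ and satisfies (3) on $[0,x]$. A state at $x$ is *reachable* if such a function passes through it.

**Proposition 5.5.** *Let $0<x\le x_f$.*

*i. Every function feasible up to $x$ lies between $F^-$ and $F^+$ on $[0,x]$.*

*ii. Suppose that $F^-\le F^+$ on $[0,x]$. Then every $b\in[F^-(x),F^+(x)]$ is the value of a reachable state at $x$. A state $\sigma$ at $x$ is reachable if and only if $U_\sigma\ge F^-$ and $L_\sigma\le F^+$ on $[0,x]$.*

*iii. Under the same assumption, let $\sigma=(x,F^+(x),q)$, where $q$ is the largest slope with $U_\sigma\ge F^-$ on $[0,x]$. Then $\sigma$ is reachable, and every function feasible up to $x$ lies below $U_\sigma$ on $[x,\infty)$. The dual statement also holds.*

*Proof.* *i.* Let $y$ be feasible up to $x$. Let $\tau$ be the tube equal to $(y,y)$ on $[0,x]$ and to $(+\infty,-\infty)$ afterwards. By (9) and Proposition 5.1.*ii*, every term of $\hat u$ in (6) is at least $y$ on $[0,x]$. Dually, every term of $\hat l$ is at most $y$. So $\tau\sqsubseteq\Gamma(\tau)$, and (7) applies.

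*ii.* By (6), $F^+\le\mu^+\wedge U_{\sigma_0}$ and $F^-\ge\mu^-\vee L_{\sigma_0}$. Take any points $0<x_1<\dots<x_n<x$. We show by induction that every stage $k\le n$ is complete, and that

$$Z_k\le F^-,\qquad F^+\le Y_k\qquad\text{on }[x_k,x].\tag{12}$$

This holds for $k=0$. Suppose that it holds up to $k$. At $x_{k+1}$ we have

$$Z_k\vee\mu^-\le F^-\le F^+\le Y_k\wedge\mu^+,$$

so Proposition 5.4 completes the next stage.

Suppose that a new upper arc is launched there. Since $F^-\ge l$ on $[0,x_{k+1})$, every slope allowed in the term $\xi=x_{k+1}$ of $\Gamma(F)$ is at most $q^+$. That term is therefore at most $Y_{k+1}$. With the dual argument, this proves (12) for $k+1$.

Now let $b\in[F^-(x),F^+(x)]$. By (12) and Propositions 5.2 and 5.3, some $y\in\mathcal Y_n$ has $y(x)=b$. Likewise, a state that satisfies the two inequalities in *ii* is safe, so some $y\in\mathcal Y_n$ passes through it.

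The admissible functions through $\sigma_0$ form a compact subset of $C^1([0,x])$. This follows from the Arzelà–Ascoli theorem and the integral form of (2). Each pointwise constraint defines a closed subset. We have shown that these subsets, together with the condition at $x$, have the finite intersection property. So one function satisfies them all.

Conversely, a reachable state satisfies the two inequalities by *i* and (9).

*iii.* By *ii* and monotonicity, the reachable slopes at $(x,F^+(x))$ form a nonempty interval with upper end $q$. If $y$ is feasible up to $x$, some upper arc through $(x,F^+(x))$ lies above $y$. It lies above $F^-$ on $[0,x]$, so its slope at $x$ is at most $q$. Monotonicity in the slope concludes the proof. ∎

*Proof of Theorem 3.1.* *i.* Necessity follows from Proposition 5.5.*i* and its backward version. Conversely, the stated inequality gives $F^-\le F^+$ and

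$$F^-\le B^+\le U_{\sigma_f},\qquad L_{\sigma_f}\le B^-\le F^+.$$

By Proposition 5.5.*ii*, $\sigma_f$ is reachable.

*ii.* Necessity follows from (9) and Proposition 5.5.*i*. For sufficiency, apply Proposition 5.5.*ii* in both directions, and join the two functions at $\sigma$.

*iii.* The values of the solutions at $x$ form a nonempty compact set. By *ii*, it is contained in $[M^-(x),M^+(x)]$. It suffices to attain every $b$ in the interior of this interval.

By the definition of $M^\pm$ and Proposition 5.1.*ii*, there are slopes $q_1,q_2$ with

$$L_{(x,b,q_1)}\le F^+\wedge B^+,\qquad U_{(x,b,q_2)}\ge F^-\vee B^-\qquad\text{on } I.$$

In particular, $b$ lies in both tubes at $x$. By Proposition 5.5, the slopes at $(x,b)$ that are reachable from $\sigma_0$ form a nonempty interval $[q_F^-,q_F^+]$. Those reachable backward from $\sigma_f$ form a nonempty interval $[q_B^-,q_B^+]$.

The first inequality, read on the two sides of $x$, gives $q_F^-\le q_1\le q_B^+$. The second gives $q_B^-\le q_2\le q_F^+$. So the two intervals intersect, and some solution has value $b$ at $x$. ∎

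We turn to the applications. To prove the crossing condition for an upper arc $U$, it suffices to exclude an admissible $y$ and points $z_1<z_2$ with

$$y(z_1)=U(z_1),\qquad y(z_2)=U(z_2),\qquad y<U\ \text{ on }(z_1,z_2).\tag{13}$$

For lower arcs, the inequality is reversed.

**Proposition 5.6.** *System (4) is regular.*

*Proof.* The functions $f^\pm$ are Lipschitz and do not vanish. So the slopes of the arcs reach their bounds transversally, and the arcs depend continuously on the state. Property *i* of Definition 2.1 holds by construction.

*Lower arcs.* Suppose that $d=y-L$ is positive on $(z_1,z_2)$ and vanishes at both ends. At some point $d'>0$. There $L'<p^+$, so the initial straight part of $L$ has ended. On the curved part, $d''\ge f^-(y)-f^-(L)\ge0$, because $f^-$ is nondecreasing. On the final straight part, $d'\ge0$. So $d$ cannot return to zero.

*Lengths of upper arcs.* Write $j=j^+$. Let $\Phi$ be the primitive of $f^+$ with $\Phi(w)=4j\sqrt w$ for $w\ge v_c^2$. Consider an upper arc with minimum value $m$. The absolute slopes of its right and left arms at height $w$, and their lengths up to that height, are

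$$P_m^\pm(w)=2a^\pm\wedge\sqrt{2(\Phi(w)-\Phi(m))},\qquad d^\pm(m,w)=\int_m^w\frac{d\omega}{P_m^\pm(\omega)}.$$

Fix $w_1,w_2$. We claim that

$$D(m)=d^-(m,w_1)+d^+(m,w_2)$$

is strictly decreasing for $m\le w_1\wedge w_2$.

Put $e=\Phi(m)$, $e_c=4jv_c$, and

$$G(e)=(\Phi^{-1})'(e)=\frac{e\vee e_c}{8j^2}.$$

For either arm, let $r=P^\pm_m(w)$. Using the slope as the variable on the curved part, we get

$$d^\pm=\int_0^rG(e+p^2/2)\,dp+\frac{w-\Phi^{-1}(e+r^2/2)}{2a^\pm}.$$

If the arm has not reached its slope bound, the second term is zero and $\partial r/\partial e=-1/r$. Otherwise $r=2a^\pm$. In both cases,

$$
\begin{aligned}
\frac{\partial d^\pm}{\partial e}
&=\int_0^rG'(e+p^2/2)\,dp-\frac{G(e+r^2/2)}{r}\\
&=\int_0^r\Big(1-\frac pr\Big)G'(e+p^2/2)\,dp-\frac{G(e)}r
\ \le\ \frac1{8j^2}\Big(\frac r2-\frac{e_c}{r}\Big).
\end{aligned}
$$

The inequality is strict unless $e=e_c$. The slopes $r_1,r_2$ of the two arms satisfy $r_1r_2\le4a^+a^-=2e_c$. Hence

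$$\frac{\partial D}{\partial e}\le\frac{r_1+r_2}{8j^2}\Big(\frac12-\frac{e_c}{r_1r_2}\Big)\le0,$$

and the derivative is negative for $e\ne e_c$. This proves the claim.

*Crossing condition for upper arcs.* Assume (13). Let $m_U=\min_{\mathbb R}U$, $m=\min_{[z_1,z_2]}y$ and $w_i=U(z_i)$. Wherever the minimum of $U$ lies, we have $z_2-z_1\le D(m_U)$.

The function $E=\Phi(y)-y'^2/2$ satisfies $E'=y'(f^+(y)-y'')$. So it does not decrease while $y'\ge0$.

Suppose that $m<m_U$. The value $m$ is then attained at an interior point $z$. From any later point of the interval where $y'>0$, go back to the last zero of $y'$. This shows that $E\ge\Phi(m)$ at that point. Hence $y'\le P_m^+(y)$ on $[z,z_2]$, and $z_2-z\ge d^+(m,w_2)$. Similarly, $z-z_1\ge d^-(m,w_1)$. So $D(m)\le D(m_U)$, contrary to the claim.

Suppose that $m\ge m_U$. Then the minimum of $U$ is outside $(z_1,z_2)$. By reflection, assume that $U$ increases on this interval. We have $y'(z_1)\le U'(z_1)$. Going back to the last zero of $y'$, or to $z_1$, now gives $y'\le P^+_{m_U}(y)$. Therefore $d^+(m_U,y(x))-x$ is nonincreasing, while $d^+(m_U,U(x))-x$ is constant. The strict inequality $y<U$ persists up to $z_2$, a contradiction. ∎

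This proves part *i* of Theorem 3.2.

For part *iii*, let $0=s_0<\dots<s_n=s_f$, and let $\mu^\pm=c_k^\pm$ on $(s_k,s_{k+1})$. Solutions are continuous, so we may assume that the bounds at each $s_k$ are at least as tight as those on the adjacent pieces. If an end state then violates its bounds, the problem is infeasible.

**Proposition 5.7.** *In this setting, suppose that $F^-\le F^+$ on $[0,s_k]$. Let $U,L$ be the arcs given by Proposition 5.5.iii at $s_k$, or the arcs through $\sigma_0$ if $k=0$. On $(s_k,s_{k+1}]$, put*

$$l=L\vee\mu^-,\qquad u=U\wedge\mu^+.$$

*If $l>u$ somewhere, the problem is infeasible. Otherwise $F=(l,u)$ on this interval.*

*Proof.* By Proposition 5.5.*iii*, a function feasible up to $x\in(s_k,s_{k+1}]$ has its value at $x$ in $[l(x),u(x)]$. This gives the first statement.

Suppose that $l\le u$. Extend $(l,u)$ by $F$ on $[0,s_k]$, and by $(+\infty,-\infty)$ after $s_{k+1}$. We show that $(l,u)\sqsubseteq\Gamma(l,u)$. By duality, it suffices to prove $\hat u(x)\ge u(x)$ for $x\in(s_k,s_{k+1}]$.

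Let $Y,Z$ be feasible up to $s_k$, and equal to $U,L$ afterwards. Then $l\le Y\le U_{\sigma_0}$ on $[0,s_{k+1}]$. In particular, $U_{\sigma_0}(x)\ge u(x)$. Consider the term of (6) with index $\xi\le x$.

- If $Y(\xi)\le\mu^+(\xi)$, Proposition 5.1.*ii* shows that the term is at least $Y(x)\ge u(x)$.
- Suppose that $s_k<\xi<s_{k+1}$ and $Y(\xi)>c_k^+$. Then $Y$ takes the value $c_k^+$ with nonnegative slope at some $z\in[s_k,\xi)$. Follow $U_{(z,c_k^+,0)}$ up to $z$, and the constant $c_k^+$ afterwards. This admissible function lies above $Y$ to the left of $z$, by Proposition 5.1.*i*. So it lies above $l$ on $[0,\xi)$. By (9), the term is at least $c_k^+\ge u(x)$.
- Suppose that $\xi=x=s_{k+1}$. To the left of $x$, the upper arc through $(x,\mu^+(x),p^-)$ is a line of slope $p^-<0$. It lies above $Z$ and above $c_k^-$, hence above $l$. So the term equals $\mu^+(x)\ge u(x)$.

By (7), $(l,u)\sqsubseteq F$. In particular, $F^-\le F^+$ on $[0,s_{k+1}]$. By Proposition 5.5.*ii*, the values $F^\pm(x)$ are reachable, so they lie in $[l(x),u(x)]$. Equality follows. ∎

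Each arc of (4) has a bounded number of pieces. These are lines, parabolas, or curves $(\lambda(t),\dot\lambda(t)^2)$ with $\lambda$ cubic. So the arcs form a fixed semialgebraic family.

By Proposition 5.7, $F$ has $O(k)$ pieces on $[0,s_k]$. Each launch slope at $s_k$ is therefore the minimum or maximum of $O(k)$ numbers. Each of these is defined by a real first-order formula of bounded size. By quantifier elimination, it is computed with a bounded number of the stated operations. The same holds for the test $l\le u$ on one piece. Finally, we test $\sigma_f$ by Proposition 5.5.*ii*. The total is $O(n^2)$, which proves part *iii*.

Under the assumptions of part *iv*, the problem is trivially feasible if $v^-\equiv0$ and both ends are at rest. The next result covers all other cases, since $\kappa/2\ge v_c$. Put

$$\delta^\pm=\int_0^{\kappa/2}\frac{v\,dv}{a^\pm\wedge\sqrt{2j^+v}}.$$

**Proposition 5.8.** *Assume the hypotheses of Theorem 3.2.iv, and exclude the trivial case. Form a reduced problem as follows.*

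- *Replace $v^-$ by $v^-\vee(\kappa/2)$.*
- *If the start is at rest, remove the first $\delta^+$ units of the path, and start with speed $\kappa/2$ and acceleration $a^+$.*
- *If the end is at rest, remove the last $\delta^-$ units, and end with speed $\kappa/2$ and acceleration $-a^-$.*

*Problem J is feasible if and only if a path of positive length remains, $v^-$ vanishes on the removed parts, and the reduced problem is feasible.*

*Proof.* The motion from rest with $a=a^+\wedge\sqrt{2j^+v}$ reaches the new initial state after distance $\delta^+$. The end is symmetric. This proves sufficiency.

Conversely, take a solution. Its speed is at least $2\kappa$ at some time. Let $t_1,t_2$ be the first and last such times.

*Between $t_1$ and $t_2$.* Suppose that $v(t_0)<\kappa/2$ at an intermediate time. The quantity $H$ in (8) satisfies $v-\kappa/2\le H\le v$. So the component $(t',t'')$ of $\{H<3\kappa/2\}$ that contains $t_0$ lies in $[t_1,t_2]$. On it we have $v<2\kappa$, and hence $v^-=0$. By (8), $a(t')\le0\le a(t'')$.

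From $t'$, apply jerk $j^+$ until the acceleration vanishes, which happens at speed $3\kappa/2$. We claim that this occurs before position $\lambda(t_0)$.

Choose units with $a^+\vee a^-=j^+=1$. Then $\kappa\ge1$ and $b=|a(t')|\le1$. The maneuver has length $3\kappa b/2+b^3/6$, whereas

$$2\big(\lambda(t_0)-\lambda(t')\big)\ge\Big(\frac{3\kappa}2+\frac{b^2}2\Big)^2-\frac{\kappa^2}4.$$

The right-hand side exceeds twice that length by at least $2\kappa^2-3\kappa/2-1/3>0$. This proves the claim.

The same argument applies backward from $t''$. Join the two maneuvers at constant speed. The replacement has speed in $[3\kappa/2,2\kappa]$, so it is feasible. Each such component covers a distance bounded away from zero. After finitely many replacements, the speed is at least $\kappa/2$ on this part of the path.

*Before $t_1$.* If the start is at rest, then $v(t_1)=2\kappa$, $a(t_1)\ge0$, and $v^-=0$ on $[0,\lambda(t_1))$. Both $H$ and $v+a^2/(2j^-)$ are nondecreasing while $a>0$. Hence, before $t_1$,

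$$a\le a^+\wedge\sqrt{2j^+v}\wedge\sqrt{a(t_1)^2+2j^-(2\kappa-v)}.$$

The motion that attains this bound reaches the same speed and acceleration within distance $\lambda(t_1)$. It passes through the new initial state, and has $a=a^+$ for $\kappa/2\le v\le3\kappa/2$.

Starting at speed $\kappa/2$, lower its acceleration to any value in $[0,a^+]$ and then restore it, using extreme jerks. This gains at most $\kappa$ in speed. If the acceleration is lowered to zero, a cruise of any length can also be inserted. The total distance varies continuously and is unbounded, so it can be made equal to $\lambda(t_1)$.

The part after $t_2$ is symmetric. The modified motion solves the reduced problem, and shows that the other two conditions hold. ∎

**Proposition 5.9.** *System (5) is regular.*

*Proof.* Let $\sigma=(t,z,v)$, and solve $\omega'=\alpha^+(s,\omega)$ with $\omega(z)=v^2$. Since $\alpha^+$ has a positive lower bound, $\omega$ has a unique zero $z_0\le z$.

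Let $U_\sigma$ wait at $z_0$ and then move with squared speed $\omega\wedge\bar w$. Choose its departure time so that it passes through $\sigma$. If $v=0$, let it depart at $t$. The arc $L_\sigma$ is defined dually from $\alpha^-$, and ends at rest.

These functions are admissible. They depend continuously on $\sigma$, because the inverse square root singularity of the travel time at $z_0$ is uniformly integrable. If $v^2=\bar w(z)$, first-order comparison gives $\omega\ge\bar w$ beyond $z$. This, the waiting part and their duals give Definition 2.1.*i*.

Suppose that (13) holds between times $t_1<t_2$. Since $y$ is nondecreasing, $U$ is moving throughout $(t_1,t_2]$. Let $W(s)$ be the squared speed of $y$ at position $s$. Then $W\le\bar w$ and $W'\le\alpha^+(s,W)$.

Fix a position $z'$ strictly between $U(t_1)$ and $U(t_2)$. The motion $y$ reaches $z'$ later than $U$ does. So $W\le\omega\wedge\bar w$ at some position in $[U(t_1),z']$. By first-order comparison, this inequality holds at all later positions. The delay of $y$ cannot decrease after $z'$, which contradicts $y(t_2)=U(t_2)$.

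Lower arcs follow by reversing both time and position. ∎

*Proof of Theorem 3.3.* The test follows from Propositions 5.9 and 5.5. By compactness, a decreasing limit of feasible arrival times is feasible. So a least one exists.

If bounds are imposed at $n$ times, Proposition 5.4 computes the extreme reachable values. By Proposition 5.5, these are $F^\pm$. Each step needs at most two searches for a launch slope.

Finally, the construction in Proposition 5.3 uses at most two arcs after its contact point. At most one further arc leads back from that point to $\sigma_0$ or to a safe state of an earlier stage. By induction, a safe state of stage $k$ is reached with at most $3(k+1)$ arcs. ∎

*Proof of Proposition 3.4.* Continuity and property *i* hold as in Proposition 5.6. For the crossing condition, we use the classical de la Vallée Poussin argument.

Assume (13), and put $d=U-y$. On the initial straight part of $U$ we have $d'\le0$, and on the final one $d'\ge0$. So $[z_1,z_2]$ lies in the curved part, whose length is at most $h$. There,

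$$-d''\le K_0d+K_1|d'|.$$

Let $z$ be a maximum point of $d$ on $[z_1,z_2]$. By reflection, assume that $z_2-z\le h/2$. Let $g=\max_{[z,z_2]}(-d')>0$. Then $d(x)\le g(z_2-x)$ on $[z,z_2]$.

Take a point where $-d'=g$, and integrate from the last preceding zero of $d'$. This gives

$$g\le g\,\big(K_0h^2/8+K_1h/2\big)<g,$$

a contradiction. Lower arcs are treated dually. ∎
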